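\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cmd}[1]{\textsf{#1}}
\newcommand{\done}{\hfill\mbox{$\blacksquare$}}

\begin{document}

\title{\LARGE\bf The Bit Cost of Optimal Resilience in\\
Randomized Quantized Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study consensus among integer-valued agents, at most $f$ of which are
malicious and broadcast arbitrary messages. We ask how many bits an agent
must add to its messages, and store per link, to reach consensus under the
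weakest possible graph condition. Agents have names in $\{1,\ldots,N\}$ and
know nothing of the topology beyond their neighbors' names. The attacker sees
the whole past but not the current random choices, and safety is required on
every directed (or every undirected) graph. For fixed $f\geq2$, the answer is
$\Theta(\log\log N)$ for synchronous updates on directed networks. It is the
same for randomized update times on undirected networks, where connectivity
$\lfloor3f/2\rfloor+1$ and degree $2f$ suffice. For fixed $f\geq1$, it is
$\Theta(\log N)$ when randomized updates are subject to delays that have an
unknown bound and may reorder messages. Finally, on directed networks with
randomized updates, a number of bits independent of $N$ suffices exactly on
the $(f+1,f+1)$-robust graphs, and with delays exactly on the strictly robust
graphs. Agreement is reached almost surely; no polynomial time bound is
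claimed.
\end{abstract}

\section{Introduction}

Networks of sensors and vehicles must often agree on a value although some of
their members have been compromised. In the resilient consensus problem, up
to $f$ \emph{malicious} agents broadcast arbitrary data, and the \emph{normal}
agents have to agree without leaving the range of their initial values. Since
the agents are typically small devices, one would like to achieve this with
few links, short messages, and little memory.

The mean subsequence reduced (MSR) algorithms meet the last two demands by
simply discarding extreme values \cite{LeBlanc,VTL}. Dibaji, Ishii, and Tempo
\cite{DIT} adapted them to integer states by randomizing the quantizers and
the update times. They gave $(f+1,f+1)$-robustness as the graph condition for
synchronous and randomized updates, and $(2f+1)$-robustness as a sufficient
condition under delays. Their stated aim was the minimum requirement on the
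network. They also noted that weaker conditions seem to call for much heavier
agents, equipped with banks of observers.

The weakest conditions are known from computer science. When faulty agents
can tell different things to different neighbors, they are due to Dolev
\cite{Dolev} for undirected graphs and to Tseng and Vaidya \cite{TV} for
directed ones. When faulty agents must broadcast, they are due to Khan,
Naqvi, and Vaidya \cite{KNV} and Khan, Tseng, and Vaidya \cite{KTV}. These
conditions are far weaker than robustness, since a graph on $n$ nodes can be
$n/2$-connected without being $2$-robust \cite{LeBlanc}. However, the
algorithms that attain them in \cite{TV,KNV,KTV} know the whole graph. The
multi-hop MSR algorithm of Yuan and Ishii \cite{YI}, which is the closest work
in control, attains the broadcast condition by relaying values labeled with
entire paths. Observer-based methods \cite{SH,PBB} need a model of the
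network.

This leaves open how heavy the agents really have to be. We answer this
question in the setting of \cite{DIT}. Cost is measured by the \emph{width} of
an algorithm, which is the number of bits that an agent appends to its integer
value and stores per link. The agents have names in $\{1,\ldots,N\}$ and do
not know the topology. Table~\ref{tab} summarizes the results.

\begin{table}[t]
\centering
\caption{Width needed for optimal resilience, for fixed $f\geq2$.
The model and the conditions LB and PP are defined in
Section~\ref{sec:prelim}.}
\label{tab}
\begin{tabular}{llcl}
\hline
Updates & Networks & Condition & Width\\
\hline
synchronous & directed & LB & $\Theta(\log\log N)$\\
randomized & undirected & LB & $\Theta(\log\log N)$\\
randomized & directed & LB & $O(\log N)$\\
randomized, delayed & either & PP & $\Theta(\log N)$\\
\hline
\end{tabular}
\end{table}

First, without delays, optimal resilience can be had with agents that are too
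small to store a single name. Randomized update times need no more
connectivity than synchronous ones, even though the agents have no clock.
Second, delays increase the necessary width exponentially, besides raising the
graph condition. Third, on directed networks with randomized updates,
$(f+1,f+1)$-robustness is exactly what bounded width requires. The condition
of \cite{DIT} is therefore a limit on all such algorithms, and not only on
those of MSR type.

Several known ideas enter the proofs. As in \cite{KBS,DIT}, convergence
follows from an event whose probability is bounded away from zero. Our
undecided half-integer values are akin to the undecided state of Ben-Or
\cite{BenOr}. Certifying disjointness by random colors is color coding
\cite{AYZ}, and testing each candidate fault set goes back to
\cite{Dolev,TV}. The lower bounds are indistinguishability arguments
\cite{FLM}. They use the counting of local rules as in \cite{BFL}, fooling sets
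\cite{KN}, the weakness of reordering and duplicating channels \cite{WZ},
covering graphs \cite{Angluin}, and Ramsey's theorem as in \cite{NS}.

The results concern space rather than time. As in \cite{DIT}, the agents
converge almost surely and do not detect termination. The time bounds that our
proofs give are at least exponential in the number of agents.

Section~\ref{sec:prelim} sets up the problem and the part common to our
algorithms. Sections~\ref{sec:nodelay} and~\ref{sec:delay} treat networks
without and with delays, and Section~\ref{sec:bounded} treats bounded width.
Examples and open questions follow in Sections~\ref{sec:ex}
and~\ref{sec:concl}.

\section{Preliminaries and Problem Setup}\label{sec:prelim}

\subsection{Graph Theory Notions}

Let $f\geq1$, and let $\cG=(\cV,\mathcal E)$ be a directed graph without
self-loops on $n\geq f+2$ nodes. The neighbors of node $i$ form the set
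$\cN_i=\{j:(j,i)\in\mathcal E\}$, of size $d_i$. We say that $i$ \emph{hears}
these nodes. The graph is undirected if $\mathcal E$ is symmetric. Logarithms
are to base~2.

All graph conditions in this paper can be stated through one notion.

\begin{definition}\rm
A \emph{split} is a tuple $(L_0,L_1,F_0,F_1)$ of node sets such that $L_0$,
$L_1$, and $F_0\cup F_1$ are pairwise disjoint, $L_0$ and $L_1$ are nonempty,
and $|F_0\cup F_1|\leq f$. The \emph{opponents} of $L_a$ are the nodes outside
$L_a\cup F_a$. The split is
\begin{enumerate}
\item \emph{consistent} if $F_0\cap F_1=\emptyset$;
\item \emph{blocking} if, for $a=0,1$, the nodes of $L_a$ together hear at
most $f$ opponents of $L_a$;
\item \emph{locally blocking} if, for $a=0,1$, each node of $L_a$ hears at
most $f$ opponents of $L_a$.
\end{enumerate}
\end{definition}

One may think of $F_a$ as the malicious agents that pretend to side with
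$L_a$. We obtain four known conditions.
\begin{itemize}
\item \emph{Condition LB} (local broadcast): there is no consistent blocking
split. This is condition NC of \cite{KTV}. For undirected graphs, it means
minimum degree at least $2f$ and connectivity at least $\lfloor3f/2\rfloor+1$
\cite{KNV,KTV}. In particular, it holds for $2f$-connected graphs.
\item \emph{Condition PP} (point to point): there is no blocking split
\cite{TV}. For undirected graphs, it means $n\geq3f+1$ and connectivity at
least $2f+1$ \cite{Dolev,TV}.
\item \emph{$(f+1,f+1)$-robustness}: there is no consistent locally blocking
split. The two sets in the usual definition \cite{LeBlanc} correspond to
$L_0\cup F_0$ and $L_1\cup F_1$, with $F_a$ containing the nodes that have
more than $f$ outside neighbors.
\item \emph{Strict robustness}: there is no locally blocking split. This is
the condition of \cite{VTL}. It lies between $(f+1,f+1)$-robustness and
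$(2f+1)$-robustness.
\end{itemize}

We use the first two conditions through the following consequence of Menger's
theorem, versions of which appear in \cite{TV,KTV}.

\begin{lemma}\label{lem:fan}\rm
Let $(B_0,B_1,F_0,F_1)$ be a split. Suppose that $\cG$ satisfies PP, or that
$\cG$ satisfies LB and the split is consistent. Then, for some $a\in\{0,1\}$
and $w\in B_a$, there are $f+1$ paths to $w$ that share only $w$, start at
opponents of $B_a$, and otherwise lie in $B_a$.
\end{lemma}

\textit{Proof}:
Suppose not, and pick $w_a\in B_a$ for $a=0,1$. By Menger's theorem, some set
$Z_a\not\ni w_a$ of at most $f$ nodes meets every path to $w_a$ that starts at
an opponent and otherwise lies in $B_a$. Let $L_a$ be the set of nodes that
reach $w_a$ within $B_a\setminus Z_a$, including $w_a$. Every node outside
$L_a\cup F_a$ that is heard in $L_a$ belongs to $Z_a$. Hence
$(L_0,L_1,F_0,F_1)$ is blocking, a contradiction. \done

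\subsection{Integer-Valued Agents with Limited Width}

The agents are identified with distinct names in $\{1,\ldots,N\}$. The state
of agent $i$ consists of a value $x_i\in\mathbb Z$, a \emph{tag} $\sigma_i$,
and a private memory. The tag and the memory are initially blank, written
$\bot$. At time $k$, the agent shows the message
$m_i[k]=(x_i[k],\sigma_i[k])$ to all agents that hear it.

If a normal agent $i$ updates at step $k$, it reads $m_j[k-\tau_{ij}[k]]$ for
each $j\in\cN_i$. It then draws its state for time $k+1$ from a distribution
determined by these messages and its present state. Otherwise, its state does
not change. The update rule may depend in any way on $f$, $N$, $i$, and
$\cN_i$, but on nothing else. An algorithm has \emph{width} $b\geq1$ if tags
have at most $b$ bits and the memory of agent $i$ has at most $b(d_i+1)$ bits.
Like the weights in an MSR algorithm, the names are fixed parameters of the
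rule and are not counted.

We consider three timing models from \cite{DIT}.
\begin{itemize}
\item[(S)] Every normal agent updates at every step, and $\tau_{ij}[k]=0$.
\item[(R)] Each normal agent $i$ updates with probability $p_i\in(0,1)$,
independently over agents and steps, and $\tau_{ij}[k]=0$.
\item[(D)] Updates are as in (R), and the delays are arbitrary subject to
$0\leq\tau_{ij}[k]\leq\bar\tau$. The same algorithm must work for every finite
$\bar\tau$.
\end{itemize}
In (D), $k-\tau_{ij}[k]$ need not be monotone in $k$. For $k<0$, a normal agent
has $m_i[k]=m_i[0]$. In (S) and (R), we set $\bar\tau=0$.

The set $\cM$ of malicious agents is fixed and satisfies $|\cM|\leq f$. They
show arbitrary values and tags, but only one message at each time. The
attacker chooses their messages for time $k+1$, and the delays of step $k$,
knowing all states up to time $k$. It does not know the random choices of the
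normal agents in step $k$.

\subsection{Resiliency Notions}

\begin{definition}\rm
An algorithm reaches \emph{resilient quantized consensus} on $\cG$ if the
following hold with probability one for all initial values and all attacks.
\begin{enumerate}
\item Safety: the normal values always lie in the smallest interval
$\mathcal S$ that contains the normal initial values.
\item Agreement: from some finite time on, the normal values are equal and
constant.
\end{enumerate}
\end{definition}

MSR algorithms are safe on every graph, so that a lack of links can only stall
them. We ask the same of other algorithms, within the class of directed graphs
or of undirected graphs.

Our negative results are proved by \emph{replay}. A \emph{run} is a finite
initial part of an execution that has positive probability. States are
countable, so an agent that leaves its initial value $a$ with positive
probability does so in some run. We then reproduce that agent's part of the
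run in a network where all normal agents start at $a$, which contradicts
safety. In doing so, we may program the attacker with any finite sequence of
messages and delays. Under (R) and (D), we may also prescribe any finite update
schedule. In particular, we may keep a normal agent \emph{dormant}, so that it
makes no update and shows $(a,\bot)$.

Given a split, the \emph{split attack} takes $\cM=F_0\cup F_1$, with initial
value $0$ on $L_0$ and $1$ on the other normal agents. Under (R), the split
must be consistent, and $F_a$ always shows $(a,\bot)$. Under (D), the malicious
agents alternate between $(0,\bot)$ and $(1,\bot)$, as in the example of
\cite{DIT}. Delays of $0$ or $1$ make $L_a$ always read $(a,\bot)$ from them,
and all other delays are zero.

The necessity results of \cite{KTV,TV} carry over to this setting.

\begin{proposition}\label{prop:nec}\rm
Suppose that an algorithm reaches agreement on $\cG$ and is safe on all graphs
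(all undirected graphs, if $\cG$ is undirected). Then $\cG$ satisfies LB if the
model is (S) or (R), and PP if it is (D).
\end{proposition}

\textit{Proof}:
Otherwise, take a blocking split, consistent in the case of (S) and (R). Under
(R) and (D), apply the split attack. A run in which an agent of $L_a$ leaves
$a$ can be replayed on $\cG$. The agents of $F_a$ are now normal and dormant,
and the at most $f$ opponents heard in $L_a$ are malicious and repeat what
$L_a$ read from them. Hence $L_0$ stays at $0$ and $L_1$ stays at $1$.

Under (S), let each $z\in F_a$ instead follow the algorithm with initial value
$a$ and neighbor set $\cN_z\cap L_a$. The replay is the same, after deleting
all edges at $F_a$ that do not join it to $L_a$. \done

\subsection{The Common Part of the Algorithms}

Each agent keeps a number $y_i\in\frac12\mathbb Z$, initially $x_i[0]$. Its
value is $x_i=\lfloor y_i\rfloor$, and one bit of its tag carries the
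fractional part. Thus every message determines a number $y_j$. For
$c\in\mathbb Z$ and $s\in\{+1,-1\}$, call agent $j$ a \emph{witness for
$(c,s)$} if it shows $s(y_j-c)>0$.

\begin{algorithm}[Outer Rule]\label{alg:outer}\rm
An updating agent draws a command uniformly from a finite list.
\begin{enumerate}
\item The command \cmd{wait} keeps $y_i$.
\item The commands \cmd{floor} and \cmd{ceil} round $y_i$ down and up,
respectively, and make the tag and the memory blank.
\item The other commands belong to a \emph{test}, and act only if
$y_i\in\mathbb Z$. When the test \emph{succeeds in direction $s$}, the agent
replaces $y_i$ by $y_i+s/2$ and erases the variables of the test.
\end{enumerate}
\end{algorithm}

Our three algorithms differ only in their tests.

\begin{lemma}\label{lem:outer}\rm
Consider the following conditions on a test.
\begin{enumerate}[(C1)]
\item If a normal agent with $y_i=c$ succeeds in direction $s$, then some
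normal agent has been a witness for $(c,s)$ at that time or earlier.
\item There are $T$ and $\varepsilon>0$ with the following property. Take any
history at the end of which the smallest and largest normal $y_i$ are integers
$c_0<c_1$. With conditional probability at least $\varepsilon$, exactly one
change of a normal $y_i$ occurs in the next $T$ steps, and it is from $c_0$ to
$c_0+\frac12$ or from $c_1$ to $c_1-\frac12$.
\end{enumerate}
Then (C1) implies safety. If (C2) also holds, resilient quantized consensus is
reached in finite expected time.
\end{lemma}

\textit{Proof}:
By (C1) and induction on time, every normal $y_i$ stays in $\mathcal S$.
Rounding preserves this because the endpoints are integers. This gives safety.

In any step, the event that all normal agents update and draw prescribed
commands has probability at least some $\eta>0$. This holds conditionally on
the past and on the attacker's choices in that step.

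Starting from any history, prescribe \cmd{floor} to all agents. If the
resulting extremes satisfy $c_0<c_1$, apply (C2) repeatedly until no normal
agent is left at $c_0$, or none is left at $c_1$. This takes at most $n$
applications. Then prescribe \cmd{ceil} to all agents in the first case and
\cmd{floor} in the second. The numbers $y_i$ are integers again, and their
range has decreased by at least one. After boundedly many repetitions, they
all equal some $c$.

Now prescribe \cmd{floor} for $\bar\tau+1$ more steps. The system is then in an
initial configuration with all normal values equal to $c$, so by safety they
remain at $c$. The whole sequence has bounded length and probability bounded
away from zero, uniformly over histories. The claim follows. \done

To verify (C2), it thus suffices to prescribe commands for a bounded number of
steps. Agents that we do not mention are given \cmd{wait}. Let $B_a$ be the set
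of normal agents at $c_a$, and put $s_0=+1$ and $s_1=-1$. We define the
\emph{current split} $(B_0,B_1,F_0,F_1)$ as follows.
\begin{itemize}
\item Under (S) and (R), $F_a$ is the set of malicious agents that are not
witnesses for $(c_a,s_a)$ at the time in question. This split is consistent
because $c_0<c_1$.
\item Under (D), $F_0=F_1=\cM$.
\end{itemize}
In both cases, every opponent of $B_a$ is a witness for $(c_a,s_a)$.

\section{Optimal Resilience for Synchronous and Randomized Updates}
\label{sec:nodelay}

\subsection{Characterization of the Width}

Our first main result determines the cost of attaining condition LB.

\begin{theorem}\label{thm:loglog}\rm
\begin{enumerate}[(a)]
\item There is an algorithm of width $O(f\log\log N+f^2)$ that is safe on all
directed graphs under (S) and on all undirected graphs under (R). In both
cases, it reaches resilient quantized consensus whenever the graph satisfies
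LB.
\item Fix $f\geq2$ and one of the models (S) and (R). Any algorithm that is
safe on all undirected graphs, and reaches agreement on all $2f$-connected
undirected graphs with $N$ nodes, has width $\Omega(\log\log N)$.
\end{enumerate}
\end{theorem}

The test must certify $f+1$ disjoint paths from witnesses without recording any
path. It does so by giving each path a color, and by making all agents on the
paths read the colors at the same instant. At that instant, a malicious agent
can account for only one color.

A witness may be malicious, so it cannot be relied on to choose a useful color.
Its color is computed from its name instead. A \emph{coloring} $h$ is specified
by $f$ bit positions and $f+1$ patterns of $f$ bits, numbered $0,\ldots,f$. For
a name $v$, let $h(v)$ be the number of the first pattern that matches $v$ in
those positions, or $0$ if none does.

Any $f+1$ distinct names are separated by at most $f$ positions, because
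positions can be added one at a time so that each splits a class. Hence, for
distinct $v_0,\ldots,v_f$, there is a coloring with
\begin{equation}\label{eq:color}
 h(v_\ell)=\ell,\qquad \ell=0,\ldots,f.
\end{equation}
A \emph{key} is a triple $\kappa=(s,h,r)$ consisting of a direction, a
coloring, and a number $r\in\{0,\ldots,f\}$. It takes $O(f\log\log N+f^2)$
bits.

\begin{algorithm}[Color Test]\label{alg:color}\rm
The tag holds a phase (idle, offering, or active), a key $\kappa=(s,h,r)$, a
color $\gamma_i\in\{0,\ldots,f\}$, and a token bit. Blank means idle. The memory
holds a set $C_i$ of colors and a set of neighbors called \emph{peers}, each
with a recorded color. The commands are as follows.
\begin{enumerate}
\item \cmd{offer}$(\kappa,\gamma)$: Become offering, with key $\kappa$, color
$\gamma$, and token $0$.
\item \cmd{lock} (only if offering): If some neighbor is active with key
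$\kappa$, become idle. Otherwise, become active and set
\[
 C_i=\{h(j): j\in\cN_i,\ s(y_j-y_i)>0\}.
\]
Take as peers the neighbors that are offering with key $\kappa$ and show
$y_j=y_i$, and record their colors.
\item \cmd{move} (only if active): Succeed in direction $s$ if $|C_i|=f+1$.
\end{enumerate}
In addition, an active agent does the following at every update, before
executing its command. It permanently drops each peer that is not active with
key $\kappa$. It adds to $C_i$ the recorded color of each remaining peer that
shows token $1$. It sets its own token to $1$ if $\gamma_i\in C_i$.
\end{algorithm}

The width is as stated. In fact, only $O(\log(f+1))$ bits are stored per link.
The next lemma shows how simultaneity is verified without a clock.

\begin{lemma}\label{lem:sim}\rm
Assume (S), or assume (R) and that $\cG$ is undirected. Let a normal agent $i$
lock at step $t$ and remain active through time $k>t$. If $i$ retains a normal
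peer $j$ in an update at step $k$, then $j$ also locked at step $t$ and has
remained active through time $k$.
\end{lemma}

\textit{Proof}:
Agent $j$ is offering at time $t$ and active with key $\kappa$ at time $k$. Its
latest lock therefore took place at a step $t'$ with $t\leq t'<k$. Suppose that
$t'>t$. Under (S), agent $i$ saw $j$ offering at time $t'$ and dropped it. In
an undirected graph, $j$ saw $i$ active with key $\kappa$ at time $t'$ and
became idle instead of active. Both are contradictions. \done

\textit{Proof of Theorem~\ref{thm:loglog}(a)}:
We check the conditions of Lemma~\ref{lem:outer}.

For (C1), consider all normal agents that become active at step $t$ with
$y_i=c$ and key $\kappa=(s,h,r)$. Suppose that no normal agent is a witness for
$(c,s)$ at time $t$. For $z\in\cM$, put $\chi(z)=h(z)$ if $z$ is a witness for
$(c,s)$ at time $t$. Otherwise, let $\chi(z)$ be the color in $m_z[t]$, or $0$
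if there is none. We claim that each of the agents considered satisfies
\begin{equation}\label{eq:inv}
 C_i\subseteq\chi(\cM)
\end{equation}
for as long as it remains active.

This holds on locking, since all witnesses are malicious. A color added later
is the recorded color of a peer $j$. If $j$ is malicious, it showed $y_j=c$ at
time $t$, so this color is $\chi(j)$. If $j$ is normal, then by
Lemma~\ref{lem:sim} it is one of the agents considered and has remained active.
Its token shows that its color already belongs to $C_j$. Thus \eqref{eq:inv}
follows by induction on time. Since $|\chi(\cM)|\leq f$, none of these tests
succeeds, which proves (C1).

For (C2), let the history end at time $k$, and condition on the malicious
messages for time $k+1$. Apply Lemma~\ref{lem:fan} to the current split defined
by these messages. We obtain $a$, an agent $w\in B_a$, and paths
$P_0,\ldots,P_f$ starting at witnesses $v_0,\ldots,v_f$. Choose $h$ as in
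\eqref{eq:color}. Since $|\cM|\leq f$, we can choose $r$ so that no malicious
agent shows the key $\kappa=(s_a,h,r)$ at time $k+1$.

At step $k$, prescribe \cmd{offer}$(\kappa,\ell)$ to the interior agents of
$P_\ell$ and \cmd{offer}$(\kappa,0)$ to $w$. Prescribe \cmd{floor} to all other
normal agents with integer $y_i$, so that they become idle. At step $k+1$,
prescribe \cmd{lock} to the offering agents. No agent is active with key
$\kappa$, so they all become active.

The successor of $v_\ell$ on $P_\ell$ now holds color $\ell$, and each later
agent on $P_\ell$ has its predecessor as a peer. During the next $n$ steps,
the token travels along each path, so that $C_w=\{0,\ldots,f\}$. Prescribing
\cmd{move} to $w$ gives (C2). \done

\begin{remark}\rm
Suppose that, under (R), an agent can tell whether it skipped the previous
step. This is the case when the update decisions are drawn at the ticks of a
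common clock. Let an active agent that has skipped a step become idle at the
start of its next update. The argument for (S) in Lemma~\ref{lem:sim} then
applies, and part (a) holds on all directed graphs.
\end{remark}

\subsection{Role of the Agents' Names}

With fewer bits, some names must be treated alike, and several malicious agents
can pass for a single one.

For a given name and neighbor set, the \emph{type} of an agent is the set of
triples (state, messages read, next state) that have positive probability and
involve only the values $0$ and $1$. The messages are listed in increasing
order of the senders' names. For width $b$ and degree $d$, there are
$2^{O(b(d+1))}$ such triples, and hence at most
\begin{equation}\label{eq:types}
 2^{2^{O(b(d+1))}}
\end{equation}
types. In a replay with values in $\{0,1\}$, an agent can follow any other
agent of the same type.

\textit{Proof of Theorem~\ref{thm:loglog}(b)}:
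Reserve the smallest names for an agent $u$ and a set $K$. The set $K$ is the
disjoint union of $K_1,\ldots,K_f$, $Q$, and $P$, where $|K_\ell|=2f$, $|Q|=f$,
and $|P|=4f+1$. The \emph{signature} of any other name $z$ consists of
\begin{itemize}
\item the type of $z$ with neighbor set $\{u\}$, and
\item for each $v\in K_1\cup\cdots\cup K_f$, the type of $v$ with neighbor set
$(K\setminus\{v\})\cup\{z\}$.
\end{itemize}
By \eqref{eq:types}, there are at most $2^{2^{Cb}}$ signatures, where $C$
depends only on $f$. It therefore suffices to show that no $f$ names
$z_1,\ldots,z_f$ share a signature.

Suppose that they do, and form an undirected graph $\cG$ as follows. Make $K$ a
clique, join $z_\ell$ to $K_\ell$, join $u$ to $Q$ and to all $z_\ell$, and join
every remaining name to $P$. This graph arises from a clique by repeatedly
adding nodes of degree at least $2f$, so it is $2f$-connected.

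Let $\cM=\{z_1,\ldots,z_f\}$. Start $u$ at $0$ and the other normal agents at
$1$. The attacker simulates one normal agent with name $z_1$, neighbor set
$\{u\}$, and initial value $0$. The simulated agent updates at every step using
the real messages of $u$. All malicious agents show its message.

First, $u$ and the simulated agent stay at $0$. Otherwise, take a run that ends
when one of them first leaves $0$. Let $\cG_0$ be $\cG$ without the edges
between $K$ and the $z_\ell$. On $\cG_0$, let $Q$ be malicious and repeat its
messages, and let all other agents be normal and start at $0$. The agents
$z_\ell$ have the same type, so they can all follow the simulated agent until
the last step. Then $u$ or $z_1$ can leave $0$, which contradicts safety.

Second, the agents of $K$ stay at $1$. Let $\cG_1$ be $\cG$ with each $K_\ell$
joined to $z_1$ instead of $z_\ell$. On $\cG_1$, let $u$ and $z_1$ be malicious
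and repeat their messages, which is allowed since $f\geq2$. Let all other
agents start at $1$. The agents of $K$ have the same types as in $\cG$, and the
agents attached to $P$ have the same rules. In $\cG$, all values are in
$\{0,1\}$ by safety and the first part. These agents can thus replay any run,
and safety on $\cG_1$ keeps them at $1$.

Hence agreement fails on $\cG$, a contradiction. \done

\section{Optimal Resilience under Delayed Communications}\label{sec:delay}

Delays destroy the common instant on which the color test rests. They raise the
graph condition from LB to PP, as was shown for fully asynchronous undirected
networks in \cite{KV}. We now show that even this stronger condition can only
be attained with exponentially more bits.

\begin{theorem}\label{thm:log}\rm
Fix $f\geq1$.
\begin{enumerate}[(a)]
\item There is an algorithm of width $f\log N+O(1)$ that is safe on all directed
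graphs in all three models. It reaches resilient quantized consensus under (D)
if the graph satisfies PP, and under (S) and (R) if it satisfies LB.
\item Any algorithm that reaches resilient quantized consensus under (D) on all
undirected graphs that satisfy PP and have names in $\{1,\ldots,N\}$ needs tags
of at least
\[
 \log N-\log\log N-O(1)
\]
bits. This holds even with countably infinite memory.
\end{enumerate}
\end{theorem}

For $f=1$, the optimal width is thus $(1+o(1))\log N$. Together with
Proposition~\ref{prop:nec}, part (a) also shows that LB is the exact requirement
for randomized updates on directed graphs.

\subsection{An Algorithm That Ignores Timing}

Let $X_1,\ldots,X_q$ list all sets of at most $f$ names, so that
$q\leq(N+1)^f$.

\begin{algorithm}[Exclusion Test]\label{alg:excl}\rm
An open test stores a direction $s$, a set $W_i\subseteq\cN_i$, and a counter.
The tag may hold one \emph{claim} $(s,X)$. In an update, agent $i$ can
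\emph{refute} $X$ if some neighbor $j\notin X$ either belongs to $W_i$ or shows
$y_j=y_i$ together with the claim $(s,X)$.
\begin{enumerate}
\item \cmd{open}$(s)$: Store $s$, let $W_i$ be the set of neighbors read as
witnesses for $(y_i,s)$, set the counter to $1$, and show no claim.
\item \cmd{relay}$(X)$, for $X$ in the list (only if open): If $X$ can be
refuted, show the claim $(s,X)$.
\item \cmd{check} (only if open): Let $\ell$ be the counter. If $X_\ell$ can be
refuted, increase the counter, and succeed in direction $s$ if $\ell=q$.
\end{enumerate}
\end{algorithm}

\textit{Proof of Theorem~\ref{thm:log}(a)}:
The claim and the counter each take $\log q+O(1)$ bits, and $W_i$ takes one bit
per link.

For (C1), note that a successful agent with $y_i=c$ has refuted $\cM$ in
direction $s$. Consider the first time that any normal agent at $c$ refutes
$\cM$ in this direction. The neighbor $j$ that it uses is normal. This neighbor
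cannot have shown $c$ with the claim $(s,\cM)$, since it would then have refuted
$\cM$ earlier. So it has been a witness for $(c,s)$.

For (C2), wait $\bar\tau$ steps, after which every normal $y_j$ that is read is
up to date. Then, in a single step, prescribe \cmd{open}$(s_a)$ to all of $B_a$,
for $a=0,1$. Lemma~\ref{lem:fan}, applied to the current split at this step,
gives an agent $w$ and $f+1$ paths. The first node of each path is in the set
$W_i$ of its successor.

For $\ell=1,\ldots,q$ in turn, choose a path none of whose nodes, except
possibly $w$, lies in $X_\ell$. Prescribe \cmd{relay}$(X_\ell)$ to its interior
agents in order, waiting $\bar\tau$ steps after each. Then prescribe \cmd{check}
to $w$. Each of these agents can refute $X_\ell$, so $w$ succeeds at the last
check. \done

\subsection{Effect of Time-Varying Delays}

Once a message has been shown, the attacker can deliver it again at will. A
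link therefore certifies little more than the order in which its messages first
appear. We show that this order must carry $\Omega(N)$ bits.

\textit{Proof of Theorem~\ref{thm:log}(b)}:
A \emph{wheel} consists of a hub and a cyclic sequence of at least three
disjoint \emph{blocks} of $f$ agents. Agents in the same block or in consecutive
blocks are adjacent, and the hub is adjacent to all of them. If at most $2f$
nodes are deleted, then either the hub survives or at most one block disappears
entirely. In both cases, the rest is connected. A wheel also has at least
$3f+1$ nodes, so it satisfies PP.

\emph{Step 1: A family of runs.}
Put $m=\lfloor(N-1)/(2f)\rfloor-2$. Fix a hub and disjoint blocks $U^a$, $V^a$,
$P^a_1,\ldots,P^a_m$ for $a=0,1$. For $A\subseteq\{1,\ldots,m\}$, let \emph{arc}
$a$ be the following sequence of blocks: the $P^a_j$ with $j\in A$ in increasing
order, then $U^a$ and $V^a$, and then the $P^a_j$ with $j\notin A$ in decreasing
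order. Let $\cG_A$ be the wheel formed by arc $0$ followed by arc $1$.

Start arc $a$ at the value $a$. Let the hub be malicious and, as in the split
attack, let arc $a$ always read $(a,\bot)$ from it. All other delays are zero.
By agreement, there is a run $\rho_A$ in which, for some $a$, an agent of $U^a$
leaves $a$.

The \emph{record} of $\rho_A$ consists of this $a$ and a list of all pairs
(agent of $U^a\cup V^a$, message shown by it). The pairs are ordered by time of
first appearance, with ties broken by name. By safety, all normal values are $0$
or $1$. For tags of $b$ bits, there are thus at most $J=2f\cdot2^{b+1}$ pairs and
at most $2(J+1)^J$ records.

We show below that distinct sets $A$ have distinct records. This gives
$J\log(J+1)\geq m-1$, so that $J=\Omega(N/\log N)$, as required.

\emph{Step 2: A spliced wheel.}
Suppose that $A\neq A'$ have the same record, and drop the superscript $a$. By
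symmetry, assume $A\setminus A'\neq\emptyset$, and let $\ell$ be its largest
element. Define two sides:
\begin{itemize}
\item Side I consists of $U$ and the $P_j$ with $j\in A$ and $j>\ell$.
\item Side II consists of $V$ and the $P_j$ with $j\notin A'$ and $j>\ell$.
\end{itemize}
They are disjoint by the choice of $\ell$. Form a wheel with the same hub from
$P_\ell$, then side I in its order in $\cG_A$, and then side II in its order in
$\cG_{A'}$. Agents of side I have the same neighbor sets as in $\cG_A$, and
agents of side II the same as in $\cG_{A'}$. Let $P_\ell$ be malicious. All other
agents are normal and start at $a$, and the hub is dormant.

\emph{Step 3: The replay.}
Side I replays $\rho_A$ and side II replays $\rho_{A'}$. At each time, one side
performs the next step of its run while the other makes no update. The block
$P_\ell$ shows what it showed at that step of that run. Messages within the side
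are read without delay, and the hub shows $(a,\bot)$, as it should.

It remains to supply the messages between $U$ and $V$. A required message can be
delivered, with a suitable delay, if its sender has shown it at any earlier point
of the replay.

Go through the common list in order. If the next pair belongs to an agent of $U$,
advance side I to the time at which the pair first appears in $\rho_A$. If it
belongs to an agent of $V$, do the same with side II and $\rho_{A'}$. The steps
made in this way read only messages that first appeared strictly earlier in the
run concerned. These come earlier in the list, so by induction they have already
been shown in the replay.

When the list is exhausted, side I can complete $\rho_A$, and an agent of $U$
leaves $a$. The replay is finite, so its delays are bounded. This contradicts
safety on the spliced wheel. \done

\section{Bounded Width: The Role of Graph Robustness}\label{sec:bounded}

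We say that a directed graph $\cG$ is \emph{solvable with bounded width} if there
is a $b$ with the following property. For every $N\geq n$, some algorithm of
width $b$ is safe on all directed graphs and reaches agreement on $\cG$ under
every assignment of names.

\begin{theorem}\label{thm:bounded}\rm
Under (R), $\cG$ is solvable with bounded width if and only if it is
$(f+1,f+1)$-robust. Under (D), it is solvable with bounded width if and only if
it is strictly robust. In both cases, width $1$ suffices.
\end{theorem}

\textit{Proof}:
(Sufficiency) Use Algorithm~\ref{alg:outer} with one test command for each
direction $s$. The command succeeds if more than $f$ neighbors are read as
witnesses for $(y_i,s)$. The tag is the fractional bit alone, and (C1) is
immediate.

For (C2), wait $\bar\tau$ steps. The current split is not locally blocking, so
for some $a$, an agent $w\in B_a$ hears more than $f$ opponents. Prescribe the
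test in direction $s_a$ to $w$.

(Necessity) Take a locally blocking split, consistent in the case of (R). Fix
$b$, let $N$ be large, and consider an algorithm of width $b$ that is safe on all
directed graphs.

For each $d<n$, label every set of $d+1$ names by the list of the $d+1$ types
obtained by taking one member as the agent and the others as its neighbors. By
\eqref{eq:types}, the number of labels is bounded independently of $N$. Ramsey's
theorem gives a set $\Omega$ of names within which the type of an agent depends
only on its degree and on the rank of its name among those of its neighbors. The
size of $\Omega$ tends to infinity with $N$.

Name $\cG$ from $\Omega$, giving the smallest names to $L_0$ and the largest to
$L_1$, and apply the split attack. By safety, the normal values stay in $\{0,1\}$.
The normal states and the parity of the time form a Markov chain with at most $T$
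states, where $T$ depends only on $\cG$ and $b$. If agreement holds, there is
therefore a run of at most $T$ steps in which an agent $w\in L_a$ leaves $a$. We
treat $a=0$; for $a=1$, reverse the order of the names below.

Build a graph with normal agents $(u,t)$, for $u\in L_0$ and $0\leq t\leq T$, and
malicious agents $z_1,\ldots,z_f$. For $t\geq1$, agent $(u,t)$ has one neighbor for
each $v\in\cN_u$:
\begin{itemize}
\item if $v\in L_0$, it is $(v,t-1)$;
\item if $v\in F_0$, it is a new dormant normal agent, heard only by $(u,t)$;
\item if $v$ is the $\ell$th smallest opponent heard by $u$, it is $z_\ell$.
\end{itemize}
There are no other edges. The last item is well defined because the split is
locally blocking.

Name this graph from $\Omega$ as follows. The agents $(u,t)$ come first, sorted by
the name of $u$. Then come $z_1<\cdots<z_f$, with each dormant agent inserted
before, between, or after them in the position of the node that it replaces. The
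number of names needed depends only on $\cG$, $f$, and $b$, so $\Omega$ is large
enough. Agent $(u,t)$ and its neighbors are ordered as $u$ and its neighbors are.
Hence, for $t\geq1$, it has the type of $u$.

Start all normal agents at $0$. To replay step $k$, go through
$t=T,T-1,\ldots,k+1$. For each $u\in L_0$ that updated at step $k$, let $(u,t)$
update alone, while the $z_\ell$ show what $u$ read from its opponents.

By induction, just before step $k$ is replayed, every $(u,t)$ with $t\geq k$ is in
the state that $u$ had at time $k$. Indeed, layer $t$ updates before layer $t-1$,
so $(u,t)$ reads the same messages as $u$ did and can make the same transition.
Thus $(w,T)$ leaves $0$, which contradicts safety. \done

For delays, \cite{DIT} leaves a gap between $(f+1,f+1)$-robustness and
$(2f+1)$-robustness. Theorem~\ref{thm:bounded} locates the exact requirement in
this gap when all algorithms of bounded width are allowed.

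\section{Examples}\label{sec:ex}

\subsubsection{Rings}
An undirected ring satisfies LB for $f=1$. Let an arc of normal agents hold the
value $0$, and let the nodes $v_0$ and $v_1$ at its two ends show $1$. If the arc
has at least two agents, none of them hears two witnesses, so an MSR algorithm
cannot move them.

In the color test, the key selects a bit position in which $v_0$ and $v_1$ differ.
The two colors then travel inward and meet. If the two ends are in fact the same
malicious agent, they give the same color and the test fails, as it must. Encoding
the bit position accounts for the $\log\log N$ bits.

\subsubsection{Grids}
A toroidal grid with at least four rows and columns is $4$-regular and
$4$-connected. Two complementary bands of at least two rows each form a locally
blocking split already for $f=1$, so the grid is not $(2,2)$-robust. Under
randomized updates, it tolerates two malicious agents with width $O(\log\log N)$,
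by Theorem~\ref{thm:loglog}. Under delays, it tolerates one with width
$\log N+O(1)$, by Theorem~\ref{thm:log}. By Proposition~\ref{prop:nec}, neither
number of malicious agents can be increased.

\section{Conclusion}\label{sec:concl}

We have determined the width that integer-valued agents need in order to be
optimally resilient on an unknown network. For fixed $f\geq2$, it is doubly
logarithmic in $N$ for synchronous updates, and for randomized updates over
undirected links. It is logarithmic under delays of unknown bound. On directed
networks with randomized updates, bounded width leads back exactly to graph
robustness.

Three questions remain. For randomized updates on directed graphs without any
clock, our bounds leave a gap between $\log\log N$ and $\log N$. The lower bound in
Theorem~\ref{thm:log} uses reordering, and we do not know the answer for
order-preserving delays. Finally, it is open whether width $O(\log\log N)$ is
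compatible with polynomial convergence time.

\end{document}
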